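# Where Deep Walkers End Up: Almost Sure Convergence of Random-Walk-Based Vertex Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** DeepWalk learns vertex embeddings by stochastic gradient descent on a stream of random walks. The co-occurrence frequencies of the walks are known to converge. For the embeddings themselves this has been open, because the objective is not convex and the iterates need not stay bounded. Firstly, we prove that with polynomially decaying learning rates the embeddings converge almost surely, either to a critical point or, after normalisation, to a direction at infinity. This holds for every graph, embedding dimension and initialisation as the number of walks $N\to\infty$, and on strongly connected graphs also when the walk length $L$ grows with $N$. Secondly, we show that no normalisation is needed when all pairs of vertices co-occur. Thirdly, for negative sampling in high dimension, we show that one missing pair forces divergence and we describe the limit. It can forget the graph: on suitable cycles and hypercubes all cosine similarities tend to zero. Our main tool is a form of Thom's gradient conjecture at infinity that tolerates sampling noise.

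## 1 Introduction

Random-walk-based methods such as DeepWalk [2] and node2vec [4] represent the vertices of a graph by vectors. They sample walks, record which vertices appear within a window of $T$ steps, and feed these pairs to the SkipGram model [3]. Anyone who samples more walks does so in the expectation that the vectors will settle down.

Kloepfer, Aviles-Rivero and Heydecker [1] set out to justify this expectation. They proved that the co-occurrence frequencies converge as $N\to\infty$ and as $N,L\to\infty$. They deduced that the *objective value* of the embeddings converges, assuming that the terms of the objective are bounded and that the value reached by the optimiser is continuous in the objective. However, the SkipGram terms are unbounded, the continuity is not verified for any training algorithm, and the objective value does not determine the vectors.

There is a real obstacle. Two vertices more than $T$ steps apart never co-occur, so the objective rewards sending their score to $-\infty$. The iterates may therefore leave every bounded set, and could conceivably rotate forever as they do so.

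**Contributions.** We analyse the training algorithm itself, with one update per pair and with no projection, clipping or weight decay (Section 3).

- We prove that the embeddings converge almost surely, outright or in direction, in the single and the double limit. If all pairs co-occur, they converge outright (Theorem 1).
- To do so, we prove that gradient trajectories of definable functions converge in direction even under errors of the size produced by sampling (Theorem 4).
- For negative sampling in dimension $d\ge|V|$, we determine the limit of every score, when divergence occurs, and its speed (Theorem 7). We also exhibit graphs on which the limiting cosine similarities carry no information (Corollary 8).

## 2 Related Work

**Theory of Random-Walk-Based Embeddings.** Levy and Goldberg [5] and Qiu et al. [6] identified the optimal scores when the dimension is unconstrained. The convergence of the corpus and of the objective is studied in [1], [7], [8], and minimisers on large random graphs in [9]. Harker and Bhaskara [10] analyse gradient descent from a small initialisation on stochastic block models. Zhao et al. [11] observed that zero co-occurrences make log-bilinear embeddings diverge, and that contexts with equal supports collapse to one direction. Their results concern ridge-regularised minimisers in high dimension, used as a proxy for training. Theorem 7 establishes divergence and collapse for the stochastic iterates.

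**Convergence of Gradient Methods & Comparison to Our Work.** Tadić [12] and Dereich and Kassing [13] prove that stochastic gradient descent on an analytic function converges on the event that it stays bounded. For DeepWalk this event can have probability zero.

For unbounded trajectories, Ji and Telgarsky [15], building on Lyu and Li [14], prove directional convergence of gradient flow for homogeneous networks that classify their data perfectly. They leave the stochastic case open. Perfect classification is impossible here, since a pair occurs as both a positive and a negative sample.

Thom's gradient conjecture was proved for analytic functions in [16]. The closest result to our Theorem 4 is that of Do, Jentzen and Kuckuck [17], who prove the conjecture in every o-minimal structure, at finite points and at infinity; see also [18] on non-oscillation. These theorems concern exact gradient trajectories. The error-free case of Theorem 4 is due to [17]. We need a version with errors and prove it directly.

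Our proof uses control functions, as in [16], and curves of nearly minimal gradient, as in [19]. Adding the tail of the errors to the energy is a known device for bounded trajectories [20]. The balance law in Lemma 2 is the discrete form of one in [21], and the growth estimate in Theorem 7 adapts the margin argument of [14].

## 3 Formal Description of the Online DeepWalk Algorithm

### 3.1 Generation of Corpus

Let $G=(V,E)$ be a finite weighted graph, directed or undirected, whose random walk has transition matrix $P$. Fix a starting distribution $f_{V_0}$, a window size $T$ and lengths $L_n>T$. The walks are independent. As in [1], the $n$th walk $(v_0,\dots,v_{L_n-1})$ contributes the corpus $\mathcal D_n$ of pairs $(v_j,v_{j+r})$ and $(v_{j+r},v_j)$ with $0\le j<L_n-T$ and $1\le r\le T$. For a walk of length $L$, the expected frequency of $(v,c)$ is

$$\omega_L(v,c)=\frac1{2T}\sum_{r=1}^T\big[\pi_L(v)(P^r)_{vc}+\pi_L(c)(P^r)_{cv}\big],\qquad \pi_L=\frac1{L-T}\sum_{j=0}^{L-T-1}f_{V_0}P^j .$$

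If $G$ is strongly connected, define $\omega_\infty$ by replacing $\pi_L$ with the stationary distribution. Then $\omega_L-\omega_\infty=O(1/L)$, as shown in [1]. Indeed, $\pi_L(I-P)=O(1/L)$, and $I-P$ is injective on row vectors with sum zero.

### 3.2 Generation of Vertex Representation

The parameter is $\theta=(Z,Y)$. The columns $z_v\in\mathbb R^d$ of $Z$ are the vertex embeddings, and the columns $y_j\in\mathbb R^d$ of $Y$ are the output vectors. The *scores* are the entries of $S=Z^\top Y$. Norms are Euclidean or Frobenius. With $\operatorname{sp}(s)=\log(1+e^s)$, the loss of a pair $(v,c)$ is one of the following.

- **Negative sampling:** $\operatorname{sp}(-S_{vc})+\sum_{i=1}^k\operatorname{sp}(S_{vc_i})$. Here $k\ge1$, and the $c_i$ are drawn independently from a fixed positive distribution $q$ on $V$.
- **Hierarchical softmax:** $\sum_j\operatorname{sp}(\pm S_{vj})$. The sum is over the inner nodes on the path to $c$ in a fixed full binary tree with leaf set $V$, and the sign records the branch taken.
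- **Softmax:** $\log\sum_{j\in V}e^{S_{vj}}-S_{vc}$.

A *sample* $\kappa$ is a pair together with its negative vertices, if any. There are finitely many samples. Each has a loss $\ell_\kappa(\theta)=\varphi_\kappa(Z^\top Y)$, where $\varphi_\kappa\ge0$ is smooth and convex with bounded first and second derivatives. Hence

$$\|\nabla\ell_\kappa(\theta)\|\le C\|\theta\|,\qquad\|\nabla^2\ell_\kappa(\theta)\|\le C(1+\|\theta\|^2).\tag{1}$$

Throughout, $C$ denotes a constant that is independent of time and may change from line to line.

> **Algorithm 1 (Online DeepWalk).** Start from any $\theta_0$. For $n=1,2,\dots$:
> 1. Sample the $n$th walk and form $\mathcal D_n$.
> 2. For each pair of $\mathcal D_n$ in turn, form its sample $\kappa$ and set $\theta\leftarrow\theta-\frac{\eta_n}{|\mathcal D_n|}\nabla\ell_\kappa(\theta)$.
> 3. Call the result $\theta_n=(Z_n,Y_n)$.

We take $\eta_n=\eta n^{-a}$ with any $\eta>0$ and $3/4<a\le1$, and consider two regimes.

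- **Single limit:** $L_n=L$ is fixed and $\omega=\omega_L$.
- **Double limit:** $G$ is strongly connected, $L_n\ge n^{a'}$ for some $a'>1-a$, and $\omega=\omega_\infty$.

Let $p$ be the law of a sample whose pair has law $\omega$. The limiting objective is $F=\sum_\kappa p(\kappa)\ell_\kappa$.

## 4 Theoretical Analysis

Our main result is the following.

**Theorem 1 (Convergence of Vertex Embeddings).** *For each of the three losses, in both regimes, and for every $d$ and $\theta_0$, almost surely $F(\theta_N)$ converges and one of the following holds as $N\to\infty$.*

*(a) $\theta_N$ converges to a critical point of $F$.*

*(b) $\|\theta_N\|\to\infty$, and $\theta_N/\|\theta_N\|$ converges to some $(\bar Z,\bar Y)$ with $\bar Z\bar Z^\top=\bar Y\bar Y^\top$. In particular, $Z_N/\|Z_N\|$ converges.*

*If $\omega(v,c)>0$ for all $v,c$, then (a) holds almost surely.*

Suppose that $G$ is connected and undirected, $T\ge2$, and $f_{V_0}$ is positive. Then $\omega(v,c)>0$ exactly when $v$ and $c$ are at distance at most $T$. So the last assertion applies whenever $T$ is at least the diameter.

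We reduce the algorithm to a perturbed gradient flow in Section 4.1 and study such flows in Section 4.2. We prove Theorem 1 in Section 4.3 and examine alternative (b) in Section 4.4.

### 4.1 Reduction to a Perturbed Gradient Flow

Put $t_n=\eta_1+\dots+\eta_n$, so that $t_n\to\infty$. Let $\hat p_n$ be the empirical distribution of the samples of the $n$th walk. Since $a>3/4$ and $a'>1-a$, we can fix $b\in(0,1)$ with

$$\eta_n\le Ct_n^{-3-4b},\qquad\|\mathbb E\hat p_n-p\|\le Ct_n^{-1-b}.\tag{2}$$

**Lemma 2 (Growth and Balance).** *Every iterate during the $n$th walk satisfies $\|\theta\|^2\le Ct_n$. The matrix $Q=ZZ^\top-YY^\top$ converges. For $\eta\le1$ it stays within $C\eta^2$ of its initial value, with $C$ independent of $\eta$ and of the walks.*

*Proof.* Consider one update with step size $\gamma$, and let $\Gamma=\nabla\varphi_\kappa(S)$. Then $\nabla\ell_\kappa=(Y\Gamma^\top,Z\Gamma)$. By convexity,

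$$\langle\theta,\nabla\ell_\kappa\rangle=2\langle\Gamma,S\rangle\ge2\varphi_\kappa(S)-2\varphi_\kappa(0)\ge-C .$$

The new squared norm is therefore at most $(1+C\gamma^2)\|\theta\|^2+C\gamma$. Since $\sum\gamma^2\le\sum\eta_n^2<\infty$, we get $\|\theta\|^2\le C(1+t_n)$, uniformly in $\eta$ when $\eta\le1$.

In the change of $Q$ the terms linear in $\gamma$ cancel, leaving $\gamma^2(Y\Gamma^\top\Gamma Y^\top-Z\Gamma\Gamma^\top Z^\top)$. The norms of these increments sum to at most $C\sum_n\eta_n^2(1+t_n)<\infty$. ∎

**Lemma 3 (Interpolation).** *Almost surely there is a continuous, piecewise affine curve $\theta(t)$ such that, for almost all large $t$,*

$$\|\dot\theta+\nabla F(\theta)\|\le Ct^{-b}\|\nabla F(\theta)\|+Ct^{-1-b}\|\theta\|,\qquad\|\theta\|^2\le Ct,\tag{3}$$

*and $\|\theta_n-\theta(t_n)\|\le Ct_n^{-1/2-b}$ for large $n$.*

*Proof.* We group the walks into blocks. Given $n_j$, put $\tau=t_{n_j}$ and let $n_{j+1}$ be the first $n$ with $t_n\ge\tau+\tau^{-1-b}$. By (2), for large $j$ the duration $\delta=t_{n_{j+1}}-\tau$ lies in $[\tau^{-1-b},2\tau^{-1-b}]$.

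The $\hat p_n$ are independent, and the sum of $\eta_n^2$ over the block is at most $C\delta\tau^{-3-4b}$. Hoeffding's inequality (A5) and (2) give

$$\max_{n_j<m\le n_{j+1}}\Big\|\sum_{n=n_j+1}^m\eta_n(\hat p_n-p)\Big\|\le C\delta\tau^{-1-b}\tag{4}$$

except with probability $C\exp(-\tau^b/C)$. The number of blocks up to time $\tau$ grows polynomially, so these probabilities are summable. Almost surely, (4) holds for all large $j$.

Let $\vartheta=\theta_{n_j}$, and let $\Delta$ be the largest distance from $\vartheta$ of any iterate in the block. By (1), $\Delta\le C\delta\|\vartheta\|$. By (1) and Lemma 2, all gradients are $C\tau$-Lipschitz on a ball containing these iterates. Evaluating every gradient at $\vartheta$ and using (4), we obtain

$$\|\theta_m-\vartheta+(t_m-\tau)\nabla F(\vartheta)\|\le C\delta\big(\tau^{-1-b}\|\vartheta\|+\tau\Delta\big)\tag{5}$$

for $n_j\le m\le n_{j+1}$. Within one walk the iterate moves by at most $C\eta_n\|\vartheta\|\le C\delta\tau^{-1-b}\|\vartheta\|$. Since $\delta\tau\to0$, it follows from (5) that

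$$\tau\Delta\le C\tau^{-b}\big(\|\nabla F(\vartheta)\|+\tau^{-1-b}\|\vartheta\|\big).\tag{6}$$

Let $\theta(t)$ interpolate the points $(t_{n_j},\theta_{n_j})$ affinely. On the block, $\|\nabla F(\theta(t))-\nabla F(\vartheta)\|\le C\tau\Delta$. Hence, for large $j$, we have $\|\vartheta\|\le2\|\theta(t)\|$ and, by (6),

$$\|\nabla F(\vartheta)\|\le2\|\nabla F(\theta(t))\|+\tau^{-1-b}\|\vartheta\|.$$

Now (5) with $m=n_{j+1}$, divided by $\delta$, gives (3). The last claim follows from $\Delta\le C\delta\sqrt\tau$. ∎

By (1), the scores and the values of $F$ at $\theta_n$ and at $\theta(t_n)$ differ by $O(t_n^{-b})$. It therefore suffices to study the curve.

### 4.2 Convergence of Perturbed Gradient Flows

*Definable* means definable, with real parameters, in the real field with exponentiation. This structure is o-minimal [22], and our objectives $F$ are definable in it. The standard facts we use are (A1)–(A4) in the Appendix.

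**Theorem 4 (Directional Convergence under Perturbation).** *Let $F\ge0$ be a definable $C^1$ function on a Euclidean space, and let $\theta(t)$ be a locally Lipschitz curve satisfying (3). Then either $\theta(t)$ converges to a critical point of $F$, or $\|\theta(t)\|\to\infty$ and $\theta(t)/\|\theta(t)\|$ converges. In both cases $F(\theta(t))$ converges.*

We need two intermediate results. Call a function $e(s)\ge0$, defined for large $s$, *negligible* if it is definable and integrable at $+\infty$. By (A1), a negligible function is eventually continuous and tends to zero. Also by (A1), the derivative of a bounded definable function of $s$ has negligible norm. The letter $e$ denotes a negligible function that may change from line to line.

Let $M$ be a bounded definable smooth submanifold of a Euclidean space, and let $f:\mathbb R\times M\to\mathbb R$ be definable and $C^1$. Write $f_s$ for its derivative in the first variable, $\nabla f$ for its gradient along $M$, and $Df=(f_s,\nabla f)$.

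**Lemma 5 (Uniform Estimates).** *The following hold for all large $s$.*

*(i) Whenever $f(s,x)=f(s,x')$,*
$$|f_s(s,x)-f_s(s,x')|\le e(s)\big(\|\nabla f(s,x)\|+\|\nabla f(s,x')\|\big).$$

*(ii) If $c_0(s)$ is definable, then $|f_s-c_0'(s)|\le e(s)\|\nabla f\|$ on the set $\{f=c_0(s)\}$.*

*(iii) If $h(s,g)$ is bounded, definable and $C^1$ on an open subset of $\mathbb R^2$ on which $g$ is bounded, then $|h_s|\le e(s)(1+|h_g|)$.*

*Proof.* Each claim has the form $\phi_1\le e(s)\phi_2$, where $\phi_1,\phi_2\ge0$ are definable on a definable set fibred over $s$.

Each claim holds along any one definable section, with $e$ depending on the section. For (i), differentiate $f(s,x(s))=f(s,x'(s))$, and use that the two bounded curves have negligible speed. For (ii), differentiate $f(s,x(s))=c_0(s)$. For (iii), differentiate the bounded function $h(s,g(s))$.

To make the bound uniform, put $R=\phi_1/(\phi_1+\phi_2)$, with $0/0=0$. The fibres are eventually all empty or all nonempty. In the second case, (A2) gives a definable section on which $R$ is at least half of its supremum over the fibre. Hence $R\le2e$ everywhere, and so $\phi_1\le4e\phi_2$ for large $s$. ∎

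**Proposition 6 (Finite Length on a Cylinder).** *Let $\gamma=(s,x):[0,t_*)\to\mathbb R\times M$ be locally Lipschitz, where $t_*\le\infty$, and let $s(t)\to\infty$ as $t\to t_*$. Suppose that for some negligible $\varepsilon$ and almost all $t$,*

$$\|\dot\gamma+Df(\gamma)\|\le\varepsilon(s)\|Df(\gamma)\|.$$

*Then $x(t)$ has finite length.*

*Proof.* Enlarge $\varepsilon$ so that it serves as $e$ in Lemma 5(i). We consider only late times, so $\varepsilon\le1/8$. Put

$$m=|f_s|+\|\nabla f\|,\qquad B=\{\|\nabla f\|>8\varepsilon(s)|f_s|\}.$$

Along the curve, $|\dot s|\le2m$ and $\|\dot x+\nabla f\|\le\varepsilon m$. On $B$ we have $\varepsilon m\le\|\nabla f\|/4$. Therefore

$$\text{on }B:\quad\langle\nabla f,\dot x\rangle\le-\tfrac34\|\nabla f\|^2,\quad\|\dot x\|\le2\|\nabla f\|,\quad\varepsilon|\dot s|\le\tfrac12\|\nabla f\|;\tag{7}$$

$$\text{off }B:\quad\|\dot x\|\le9\varepsilon m.\tag{8}$$

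*Step 1: backward motion in $s$ is controlled by $\dot x$.* Since $\frac d{dt}f(\gamma)\le-(1-\varepsilon)\|Df\|^2$, the value $f(\gamma)$ decreases to some $f_\infty\ge-\infty$. It never equals $f_\infty$, because $\gamma$ would then be eventually constant.

We claim that $f_s\le\|\nabla f\|$ at all late times. Otherwise $\gamma$ visits the definable set $W=\{f>f_\infty,\ f_s>\|\nabla f\|\}$ at arbitrarily large $s$. The function $\inf\{\tanh f(s,x):(s,x)\in W\}$ is then defined for all large $s$. It has a limit by (A1), and the visits show that this limit is $\tanh f_\infty$. So (A2) gives a definable section $(s,\tilde x(s))$ of $W$ along which $f\to f_\infty$. Since $\|\tilde x'(s)\|\to0$ and $f_s>\|\nabla f\|$, the function $f$ is eventually increasing along this section. An increasing function cannot tend to $f_\infty$ from above, which proves the claim.

The claim gives $-f_s\ge m-3\|\nabla f\|$, so $\dot s\ge m-3\|\dot x\|-4\varepsilon m$. Thus

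$$m\le2\dot s+6\|\dot x\|.\tag{9}$$

*Step 2: points of nearly minimal gradient.* Let $A\subset\mathbb R^2$ be the image of $B$ under $(s,x)\mapsto(s,f(s,x))$. On $A$ define

$$\nu(s,c)=\inf\{\|\nabla f(s,x)\|:(s,x)\in B,\ f(s,x)=c\}.$$

For fixed $s$, the function $\nu(s,\cdot)$ has finitely many zeros. Otherwise it vanishes on an interval $I$. Then (A2) gives a definable family of curves $\xi_R:I\to M$, $R>0$, with $f(s,\xi_R(c))=c$ and $\|\nabla f(s,\xi_R(c))\|<1/R$. Differentiating in $c$ shows that $\int_I\|\xi_R'\|\ge R|I|$, contradicting (A3).

Where $\nu>0$, choose a definable $\xi(s,c)$ such that

$$(s,\xi)\in B,\qquad f(s,\xi)=c,\qquad\mu:=\|\nabla f(s,\xi)\|\le2\nu .$$

By (A3), the part of $A$ with $s$ large is a finite union of graphs $c=c_0(s)$ and open bands between graphs. We can arrange that on each band $\nu>0$, that $\xi$ and $\mu$ are $C^2$, and that one signed coordinate $g=\pm\xi_i$ satisfies $\partial_cg=\max_j|\partial_c\xi_j|$.

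Since $\langle\nabla f,\partial_c\xi\rangle=1$, we have $\partial_cg>0$. So $(s,g)$ are $C^2$ coordinates on the band. They range over $\alpha(s)<g<\beta(s)$, with $\alpha$ and $\beta$ bounded and definable. From now on we regard $c,\xi,\mu$ as functions of $(s,g)$, and put $h=c_g/\mu$. Then $\|\xi_g\|\le C$, and $c_g=\langle\nabla f,\xi_g\rangle$ gives $0<h\le C$. Lemma 5(iii) and (A3) yield

$$\|\xi_s\|\le e(s),\qquad\int_\alpha^\beta|h_s|\,dg\le e(s).\tag{10}$$

*Step 3: times spent on a graph.* At almost every time with $f(\gamma)=c_0(s)$, the derivatives of the two sides agree. That is, $\langle\nabla f,\dot x\rangle=(c_0'-f_s)\dot s$. If also $\gamma\in B$, then (7) and Lemma 5(ii) give $\|\dot x\|\le e(s)m$.

*Step 4: times spent in a band.* Suppose that $(s,f(\gamma))$ lies in a given band, and let $g(t)$ be its coordinate. Then

$$c_g\dot g=\langle\nabla f,\dot x\rangle+(f_s-c_s)\dot s,$$

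where $f_s$ and $\nabla f$ are evaluated at $\gamma$. Differentiating $f(s,\xi)=c$ in $s$ and using (10) gives $|c_s-f_s(s,\xi)|\le e\mu$. Lemma 5(i) gives $|f_s-f_s(s,\xi)|\le\varepsilon(\|\nabla f\|+\mu)$. Hence

$$h\dot g\le\frac{\langle\nabla f,\dot x\rangle+\varepsilon\|\nabla f\|\,|\dot s|}{\mu}+e(s)m.$$

If $\gamma\in B$, then $\|\nabla f\|\ge\mu/2$. By (7), the fraction is at most $-\|\nabla f\|/8\le-\|\dot x\|/16$.

If $\gamma\notin B$, we use $(s,\xi)\in B$ to obtain

$$\|\nabla f\|\le8\varepsilon|f_s|\le8\varepsilon|f_s(s,\xi)|+8\varepsilon^2(\|\nabla f\|+\mu)\le\mu+\tfrac18(\|\nabla f\|+\mu).$$

So $\|\nabla f\|\le2\mu$, and by (8) the fraction is at most $22\varepsilon m$. Using (8) once more, we have in both cases

$$h\dot g\le-\tfrac1{16}\|\dot x\|+e(s)m.\tag{11}$$

*Step 5: integration.* Let $\chi:(0,1)\to[0,1]$ be smooth and compactly supported, with total variation at most $2$. Put $h^\chi=h\,\chi\big(\frac{g-\alpha}{\beta-\alpha}\big)$. On the band define

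$$\Psi(s,c)=\int_{\alpha(s)}^{g(s,c)}h^\chi(s,u)\,du .$$

Extend $\Psi$ by $0$ below the band and by $\int_\alpha^\beta h^\chi\,du$ above it. Because $\chi$ has compact support, $\Psi$ is $C^1$ for large $s$ and all $c$. Moreover $0\le\Psi\le C$, and by (10),

$$\int_\alpha^\beta|\partial_sh^\chi|\,du\le e(s)+C(|\alpha'|+|\beta'|).$$

The right side is negligible, and both bounds are independent of $\chi$. By (11),

$$\frac d{dt}\Psi(s,f(\gamma))\le-\tfrac1{16}\chi\|\dot x\|+e(s)m,$$

where $\chi$ is read as $0$ outside the band. Integrate over $[t',t'']$ and let $\chi$ increase to $1$. Then sum over the bands and add Step 3 and (8). This covers almost all times, and gives

$$\int_{t'}^{t''}\|\dot x\|\,dt\le C+\int_{t'}^{t''}e(s)m\,dt\le C+2\int_{s(t')}^\infty e(s)\,ds+6\int_{t'}^{t''}e(s)\|\dot x\|\,dt,$$

where the second inequality uses (9). Choose $t'$ so late that $6e(s)\le1/2$ from then on. Absorb the last term and let $t''\to t_*$. ∎

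Proposition 6 allows only errors that are small relative to the gradient. The last error term in (3) is not of this kind, since sampling noise persists where the gradient vanishes. We deal with it by adding a coordinate whose gradient dominates the noise.

*Proof of Theorem 4.* Let

$$\zeta(t)=t^{-b/2},\qquad w(\zeta)=\frac{b^2}{4(1+b)}|\zeta|^{2+2/b}.$$

Along the curve, $w$ is a constant multiple of $t^{-1-b}$, and $w'=\frac b2t^{-1-b/2}=-\dot\zeta$. Define

$$\rho=\sqrt{1+\|\theta\|^2},\qquad H(\theta,\zeta)=F(\theta)+\rho^2w(\zeta),\qquad\Lambda^2=\|\nabla_\theta H\|^2+\rho^2w'^2 .$$

We have $\nabla_\theta H=\nabla F+2w\theta$ and $\rho t^{-1-b}\le Ct^{-b/2}\Lambda$. So (3) gives

$$\|\nabla_\theta H-\nabla F\|+\|\dot\theta+\nabla_\theta H\|\le Ct^{-b/2}\Lambda,\qquad t^{-b/2}\le C\rho^{-b}.\tag{12}$$

Consequently,

$$\dot H\le-(1-Ct^{-b/2})\Lambda^2,\qquad\|\dot\theta\|\le(1+Ct^{-b/2})\Lambda.\tag{13}$$

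Thus $H$ eventually decreases strictly to a limit $H_\infty\ge0$, and $\int^\infty\Lambda^2\,dt<\infty$. As $\rho^2w\le Ct^{-b}$, also $F(\theta(t))\to H_\infty$.

*Case 1: $\theta(t)$ has a cluster point $\theta_*$.* Then $H_\infty=H(\theta_*,0)$. In a ball around $(\theta_*,0)$, the quantity $\Lambda$ is comparable to $\|\nabla H\|$. With $\psi$ from (A4), inequality (13) gives

$$\|(\dot\theta,\dot\zeta)\|\le-C\frac d{dt}\psi(H-H_\infty)$$

at late times spent in this ball. Start at a time when the curve is close to the centre and $\psi(H-H_\infty)$ is small. The curve cannot then travel far enough to leave the ball, so it has finite length and converges. Since $\Lambda^2$ is integrable, $\nabla F(\theta_*)=0$.

*Case 2: $r=\|\theta\|\to\infty$.* Write $\theta=e^su$ with $\|u\|=1$. Let $M$ be the product of the unit sphere and $(-1,1)$. Put $x=(u,\zeta)$, $f(s,x)=H(e^su,\zeta)$ and $\gamma=(s,x)$. Then

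$$\dot su+\dot u=\dot\theta/r,\qquad f_su+\nabla_uf=r\nabla_\theta H,\qquad f_\zeta=\rho^2w',\qquad\dot\zeta+r^{-2}f_\zeta=r^{-2}w'.$$

Both $\Lambda/r$ and $w'$ are at most $r^{-2}\|Df\|$. Hence (12) gives

$$\|\dot\gamma+r^{-2}Df\|\le C\exp(-bs)\,r^{-2}\|Df\|.$$

After the time change $d\tilde t=r^{-2}dt$, Proposition 6 applies. So $u$ has finite length and converges. ∎

### 4.3 Convergence of Vertex Representations

*Proof of Theorem 1.* Lemma 3 and Theorem 4 give the two alternatives and the convergence of $F(\theta_N)$. In case (b), $Q$ is bounded by Lemma 2. Dividing by $\|\theta_N\|^2$ gives $\bar Z\bar Z^\top=\bar Y\bar Y^\top$, so $\|\bar Z\|^2=1/2$. The matrix $\bar S=\bar Z^\top\bar Y$ therefore satisfies

$$\bar S\bar S^\top=(\bar Z^\top\bar Z)^2\ne0.\tag{14}$$

Now suppose that $\omega$ is positive and (b) holds. Since $F(\theta_N)$ is bounded, so is every $\ell_\kappa(\theta_N)$. For negative sampling and hierarchical softmax, every score appears in these losses with both signs. All scores are then bounded, so $\bar S=0$.

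For softmax, the differences of scores within a row are bounded, so each row of $\bar S$ is constant. Each update has $\Gamma\mathbf 1=0$ and so preserves $Y\mathbf 1$. Hence $\bar S\mathbf 1=0$, and again $\bar S=0$. In all three cases this contradicts (14). ∎

*Remark.* In the single limit we used only that the $\hat p_n$ are independent with a common mean. The theorem therefore also holds for the second-order walks of node2vec, and for word2vec on independent, identically distributed sentences of a fixed length.

### 4.4 The Limit in High Dimension

We now show that alternative (b) does occur. We use negative sampling and assume that every vertex appears in the corpus with positive probability, so that

$$\beta_{vc}:=k\,q(c)\sum_{c'}\omega(v,c')>0.$$

Let $\mathcal N(v)=\{c:\omega(v,c)>0\}$. In the undirected setting described after Theorem 1, this is the ball of radius $T$ around $v$. The usual word2vec initialisation takes $Y_0=0$ and $Z_0$ random, and almost surely satisfies the next hypothesis when $d\ge|V|$.

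**Theorem 7 (Scores, Divergence and Collapse).** *Let $Y_0=0$ and let $Z_0$ have rank $|V|$. For all sufficiently small $\eta$, the following hold almost surely in both regimes.*

*(i) For all $v,c$, the score $\langle z_v,y_c\rangle$ tends to $\log(\omega(v,c)/\beta_{vc})\in[-\infty,\infty)$.*

*(ii) If $\omega$ has a zero, then (b) holds and $\|\theta_N\|^2$ is of exact order $\log t_N$. Moreover, $\bar S_{vc}=0$ for $c\in\mathcal N(v)$, and $\bar S_{vc}<0$ otherwise. In particular, $z_v/\|z_v\|$ converges whenever $\mathcal N(v)\ne V$.*

*(iii) If $\mathcal N(v)=\mathcal N(v')\ne V$, the cosine similarity of $z_v$ and $z_{v'}$ tends to $1$.*

*Proof.* We work with the curve of Lemma 3, at large times. Up to an additive constant, which we drop, $F=\sum_{v,c}E_{vc}(S_{vc})$, where $E_{vc}(s)$ is

$$\omega(v,c)\operatorname{sp}(-s)+\beta_{vc}\operatorname{sp}(s)$$

minus its infimum. Let $\Gamma_{vc}=E_{vc}'(S_{vc})$, so that $\nabla F=(Y\Gamma^\top,Z\Gamma)$.

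Initially $Q=Z_0Z_0^\top$ has $|V|$ positive eigenvalues. For small $\eta$, Lemma 2 keeps them bounded away from zero. Since $ZZ^\top\succeq Q$, we get $Z^\top Z\succeq I/C$ at the iterates. The same holds on the curve, whose distance from the iterates tends to zero. Thus

$$\|\Gamma\|\le C\|\nabla F\|\le C\Lambda.\tag{15}$$

(i) Since $\Lambda^2$ is integrable, $\Gamma\to0$ along a sequence of times. Along this sequence $F\to0$. But $F$ converges, so $F\to0$ and $H\to0$. Each score therefore tends to the point of $[-\infty,\infty)$ at which $E_{vc}$ vanishes. This is (i).

(ii) Some score tends to $-\infty$, so (b) holds. Also $\bar S_{vc}=0$ for $c\in\mathcal N(v)$, by (i). Put $\lambda=\log(1/H)$. Since $H\ge w$, we have $\lambda\le C\log t$.

If $\omega(v,c)=0$, then $E_{vc}\le H$ gives

$$-S_{vc}\ge\lambda-C.\tag{16}$$

In this case $\Gamma_{vc}\ge(1-e^{S_{vc}})E_{vc}$, so $-\Gamma_{vc}S_{vc}\ge E_{vc}(\lambda-C)$.

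If $\omega(v,c)>0$, then $S_{vc}$ converges to a nondegenerate minimum of $E_{vc}$. Hence $|\Gamma_{vc}S_{vc}|\le C|\Gamma_{vc}|$ and $E_{vc}\lambda\le\sqrt{E_{vc}}\le C|\Gamma_{vc}|$.

Sum over all pairs, and use (15) and $\langle\nabla F,\theta\rangle=2\langle\Gamma,S\rangle$. For a fixed constant $C_1$ this gives

$$2F(\lambda-C_1)\le(\rho+C)\|\nabla F\|.$$

Furthermore, $\rho^2w\lambda\le C\rho\Lambda t^{-b/2}\log t\le C\rho^{1-b/2}\Lambda$. Together with (12),

$$2H(\lambda-C_1)\le(1+C\rho^{-b/2})\rho\Lambda.$$

By (13), it follows that

$$\frac d{dt}\log(\lambda-C_1)\ge2(1-C\rho^{-b/2})\frac\Lambda\rho\ge2(1-C'\rho^{-b/2})\frac{\dot\rho}\rho.\tag{17}$$

Integrating gives $\rho^2\le C\lambda\le C\log t$. Now (16) shows that $\bar S_{vc}<0$ when $\omega(v,c)=0$. In that case $\bar z_v\ne0$, so the direction of $z_v$ converges.

For the lower bound on $\rho$, note that $H\le C\|\Gamma\|+\rho^2w\le C\Lambda$. So $\dot H\le-H^2/C$, and hence $H\le C/t$. By (16), $\rho^2\ge\lambda-C\ge\log t-C$.

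(iii) By (12), and because $\rho t^{-b/2}$ is bounded,

$$\frac d{dt}\|z_v-z_{v'}\|^2\le-2\sum_c(\Gamma_{vc}-\Gamma_{v'c})(S_{vc}-S_{v'c})+C\Lambda.$$

For $c\in\mathcal N(v)$, the difference of scores is bounded. For $c\notin\mathcal N(v)$, the numbers $\Gamma_{vc}$ and $\Gamma_{v'c}$ are comparable to $e^{S_{vc}}$ and $e^{S_{v'c}}$. So the two factors have the same sign once $|S_{vc}-S_{v'c}|$ exceeds a constant. By (15), the right side is therefore at most $C\Lambda$.

By (17) and $\rho\le C\sqrt\lambda$, we have $\Lambda\le C\dot\lambda/\sqrt\lambda$. Integrating, $\|z_v-z_{v'}\|^2\le C\sqrt\lambda\le C\rho$. Dividing by $\rho^2$ gives $\bar z_v=\bar z_{v'}$, and this vector is nonzero by (ii). ∎

**Corollary 8 (Loss of Geometry in the Limit).** *Let $T\ge2$. Let $G$ be the cycle of length $2T+2$ or the hypercube of dimension $T+1$, with any positive edge weights and a positive starting distribution. Under the hypotheses of Theorem 7, almost surely the cosine similarity of any two distinct vertices tends to $0$.*

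*Proof.* Each vertex co-occurs with every vertex except its antipode. By Theorem 7(ii), $\bar S$ has exactly one nonzero entry in each row and each column. So $\bar S\bar S^\top$ is diagonal and positive definite. By (14), the same is true of its positive square root $\bar Z^\top\bar Z$. ∎

On these graphs the scores retain the co-occurrence frequencies, by Theorem 7(i). Yet in cosine similarity, neighbours end up no closer than antipodes.

## 5 Conclusion

We proved that the embeddings computed by online DeepWalk converge almost surely, up to normalisation, with no assumption on the dimension, the initialisation or the boundedness of the iterates. Normalisation is unnecessary when all pairs co-occur. In the high-dimensional setting of Theorem 7 it is necessary in every other case, and the limiting directions can discard the frequencies that the walks estimate.

Several questions remain. Our learning rates decay polynomially, so the linear schedule of standard implementations is not covered. The limit may depend on the sampled walks. In case (b), we do not determine the direction of a vertex with $\bar z_v=0$. Finally, we have not shown that $\bar S$ solves the nuclear-norm margin problem suggested by [11].

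## Appendix: Cited Mathematical Results

Facts (A1)–(A3) hold in every o-minimal expansion of the real field [23].

**(A1) Monotonicity.** A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable function of one variable is $C^1$ and monotone on each of finitely many open intervals, which cover its domain up to finitely many points.

**(A2) Definable choice.** A definable family of nonempty sets has a definable selection.

**(A3) Cell decomposition.** Given finitely many definable sets and functions in the plane, there is a finite partition into $C^2$ cells, compatible with the sets, on which the functions are $C^2$. Over large values of the first coordinate, the cells are graphs and open bands between consecutive graphs, including the two unbounded bands. In a definable family of functions of one variable, the number of intervals in (A1) is uniformly bounded. Hence, if the functions are uniformly bounded, so are the integrals of the absolute values of their derivatives.

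**(A4) Kurdyka's inequality [24].** Let $H$ be definable and $C^1$ on a bounded open set $U$, and let $H_\infty\in\mathbb R$. There are $\delta>0$ and an increasing $C^1$ function $\psi$ on $(0,\delta)$, with $\psi(0+)=0$, such that $\psi'(H-H_\infty)\|\nabla H\|\ge1$ on $U\cap\{0<H-H_\infty<\delta\}$.

**(A5) Hoeffding's maximal inequality [25].** If $X_1,\dots,X_n$ are independent and $X_i\in[0,\eta_i]$, then for $u>0$,

$$\mathbb P\Big(\max_{m\le n}\Big|\sum_{i\le m}(X_i-\mathbb EX_i)\Big|\ge u\Big)\le2\exp\Big(-2u^2\Big/\sum_i\eta_i^2\Big).$$
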